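# On a short proof that $PAC_n$ learning on boxes bounds the $VC_n$-dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We show by a single pairing that a class $\mathcal C$ which is $PAC_n$-learnable on boxes, meaning that its restrictions to finite boxes are learnable with a common sample size, has $VC_n(\mathcal C)<\infty$. This is a corrected form of a theorem of Kuriyama and Takeuchi, with a better sample bound. The theorem as printed is false for $n\ge2$, and the corrected hypothesis is necessary as well as sufficient.

## 1 Introduction

A PAC-learnable class has finite VC-dimension [2]. For classes on an $n$-fold product, Chernikov, Palacin and Takeuchi [3] defined the $VC_n$-dimension. Kobayashi, Kuriyama and Takeuchi [7, 8] then proposed $PAC_n$-learning, in which the learner sees every slice through each sample point. Theorem 5 of [8] asserts that $PAC_n$-learnability forces the $VC_n$-dimension to be finite, by way of the lower bound $d(1-\sqrt[n]{2(\epsilon+\delta)})$ on the sample size when a box of size $d$ is shattered.

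**For $n\ge2$ that assertion is false as printed** (Example 9), so we prove a corrected form. The argument in [8] replaces the whole space by the shattered box. This step assumes that the learner does not use the parts of the slices outside the box, and we put that assumption into the definition. We claim no priority for amending the definition. Takeuchi [11] proposed an improved one for $n=2$ on finite or countable sets. Chernikov and Towsner [4] quote the theorem in an earlier version of their note, and use a local strengthening of $PAC_n$-learning in a later one. We do not rely on their definitions, and have not checked whether they agree with ours.

In this article we prove the corrected theorem in a few lines, with the stronger bound $d(1-\sqrt[n]{2\epsilon})$ for every $\delta<1/2$. The proof in [8] estimates the expected error from above and from below, the latter by a binomial sum. The standard proofs for $n=1$ [2], [10, Theorem 5.1] also pass through the expected error. Our proof needs neither estimate: it finds two distant targets for which one answer has to be accurate.

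Its ingredients are classical. Comparing indistinguishable targets by the triangle inequality is Le Cam's two-point idea, and appears in learning theory in [1, 2]. The symmetry of the unseen labels underlies the no-free-lunch theorems [9], and [10] pairs targets that differ at one unseen point. The saving here comes from reversing all unseen labels at once and counting failures directly. For $n=1$ this shortcut may well be folklore.

## 2 $PAC_n$-learnability on boxes and $VC_n$-dimension

This section gives the original definition, the corrected one, and the proof. Fix $n\ge1$ and $X=\prod_{i<n}X_i$. We identify sets with their characteristic functions. For $\bar a\in X^m$, let $D(\bar a)$ be the set of points of $X$ that agree with some entry of $\bar a$ in at least one coordinate.

**Definition 1** ([8]). Let $\mathcal B_i$ be a $\sigma$-algebra on $X_i$ and let $\mathcal C\subset\mathcal B=\bigotimes_{i<n}\mathcal B_i$. The class $\mathcal C$ is *$PAC_n$-learnable* if there are a $\mathcal B$-valued function $H$ and integers $N_{\epsilon,\delta}$ such that

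$$\mu^m(\{\bar a\in X^m:\mu(H(f|_{D(\bar a)})\,\Delta\, f)>\epsilon\})\le\delta$$

for all $\epsilon,\delta>0$, $m\ge N_{\epsilon,\delta}$, $f\in\mathcal C$ and all product probability measures $\mu=\mu_0\times\dots\times\mu_{n-1}$.

The next definition imposes the same inequality inside a box with its uniform measure. This is the situation in which the calculation of [8] takes place.

**Definition 2.** Let $\mathcal C\subset2^X$.

1. A *box of size $d\ge1$* is a set $A=\prod_{i<n}A_i$ with $A_i\subset X_i$ and $|A_i|=d$. We write $\mathcal C|_A=\{f\cap A:f\in\mathcal C\}$.
2. An *$(\epsilon,\delta,m)$-learner for $\mathcal C$ on $A$* is a function $L:A^m\times2^A\to2^A$ such that, for each $s\in\mathcal C|_A$, the inequality
$$|L(\bar a,\,s\cap D(\bar a))\,\Delta\, s|\le\epsilon|A|\tag{$*$}$$
fails for at most a fraction $\delta$ of the tuples $\bar a\in A^m$.
3. $\mathcal C$ is *$PAC_n$-learnable on boxes* if for all $\epsilon,\delta>0$ there is $m$ such that $\mathcal C$ has an $(\epsilon,\delta,m)$-learner on every box.

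The learner may depend on $A$, $\epsilon$ and $\delta$, and its answers need not belong to $\mathcal C|_A$.

### 2.1 Learnability on boxes bounds the $VC_n$-dimension

**Definition 3** ([3]). A set $A\subset X$ is *shattered* by $\mathcal C$ if $\mathcal C|_A=2^A$. The supremum of the sizes of the shattered boxes is denoted by $VC_n(\mathcal C)$.

**Theorem 4.** *If $\mathcal C$ has an $(\epsilon,\delta,m)$-learner on a shattered box $A$ of size $d$, and $\delta<1/2$, then*

$$m\ge d\,(1-\sqrt[n]{2\epsilon}).$$

*In particular, a class that is $PAC_n$-learnable on boxes has finite $VC_n$-dimension.*

*Proof.* We may assume $m<d$. Pair off the elements of $2^A\times A^m$ by reversing all unseen labels:

$$(s,\bar a)\longleftrightarrow(t,\bar a),\qquad\text{where } s\,\Delta\,t=A\setminus D(\bar a).$$

The set $A\setminus D(\bar a)$ is obtained by deleting at most $m$ points from each side of $A$, so it has at least $(d-m)^n>0$ points.

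Since $A$ is shattered and $\delta<1/2$, fewer than half of the elements of $2^A\times A^m$ violate $(*)$. Hence both members of some pair satisfy it. They show the learner the same data, so they receive the same answer $h$, and

$$(d-m)^n\le|s\,\Delta\,t|\le|s\,\Delta\,h|+|h\,\Delta\,t|\le2\epsilon d^n.$$

Taking $n$-th roots gives the bound. For the last assertion, take $\epsilon=\delta=1/4$ to get $VC_n(\mathcal C)\le m/(1-2^{-1/n})$. □

The bound $d(1-\sqrt[n]{2(\epsilon+\delta)})$ of [8] follows for all $\epsilon,\delta>0$: it is smaller than ours when $\delta<1/2$, and negative otherwise.

Theorem 4 also applies to the unamended definition whenever the slices reveal nothing further outside the box.

**Corollary 5.** *Let $\mathcal C$, $H$ and $N_{\epsilon,\delta}$ be as in Definition 1. Let $A$ be a box of size $d$, and for each $s\subset A$ let $f_s\in\mathcal C$ satisfy $f_s\cap A=s$. If $n=1$, or if all the $f_s$ agree outside $A$, then $N_{\epsilon,\delta}\ge d(1-\sqrt[n]{2\epsilon})$ for $\delta<1/2$.*

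*Proof.* In both cases, for $\bar a\in A^m$, the restriction $f_s|_{D(\bar a)}$ is determined by $\bar a$ and $s\cap D(\bar a)$. So we may put $L(\bar a,s\cap D(\bar a))=H(f_s|_{D(\bar a)})\cap A$, and define $L$ arbitrarily elsewhere. Definition 1, applied to the measures $\mu_i(B)=|B\cap A_i|/d$, says that $L$ is an $(\epsilon,\delta,m)$-learner on $A$ for $m=N_{\epsilon,\delta}$. Now apply Theorem 4. □

This includes the case $X=A$, $\mathcal C=2^A$ treated in [8]. It also proves the theorem exactly as printed for $n=1$, and for every $n$ when $\mathcal C$ is closed under intersection with boxes (take $f_s=s$).

## 3 The converse and a counterexample

Nothing in this section is used above. We show here that the correction excludes no class of finite $VC_n$-dimension, and that some correction is unavoidable.

Chernikov and Towsner [4] approach the converse through a packing lemma. For Definition 2 it follows from two older results, of which the first was already applied to $VC_n$-dimension in [3].

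**Fact 6** (Erdős [5]). *Fix $n,k\ge1$. Let $z(r)$ be the largest cardinality of a subset of $\{1,\dots,r\}^n$ containing no box of size $k$. Then $z(r)/r^n\to0$ as $r\to\infty$.*

**Fact 7** (the one-inclusion rule of Haussler, Littlestone and Warmuth [6]). *Let $G$ be finite, and suppose that $\mathcal F\subset2^G$ shatters no set of more than $z$ points. Then there is $P:G\times2^G\to\{0,1\}$ such that, for each $f\in\mathcal F$, we have $P(x,f\setminus\{x\})\ne f(x)$ for at most $2z$ points $x\in G$.*

**Proposition 8.** *If $VC_n(\mathcal C)<\infty$, then $\mathcal C$ is $PAC_n$-learnable on boxes.*

*Proof.* Let $k>VC_n(\mathcal C)$. By Fact 6, choose $m$ so that $z=z(m+1)$ satisfies $2z\le\epsilon\delta(m+1)^n$. Let $A$ be any box. If $G\subset A$ is a product set whose sides have at most $m+1$ points, then a shattered subset of $G$ contains no box of size $k$, and so has at most $z$ points. For each such $G$, fix a rule $P_G$ for $\mathcal C|_G$ as in Fact 7.

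Given $\bar a$ and $s\cap D(\bar a)$, the learner labels $x\in A$ as follows. If $x\in D(\bar a)$, it copies the known label. Otherwise it answers $P_G(x,(s\cap G)\setminus\{x\})$, where $G$ is the smallest product set containing $x$ and the entries of $\bar a$. It can do so because $G\setminus\{x\}\subset D(\bar a)$.

Fix $s\in\mathcal C|_A$. Draw $a_0,\dots,a_m$ independently and uniformly from $A$, and put $\bar a=(a_0,\dots,a_{m-1})$ and $x=a_m$. For each $i<n$, the $i$-th coordinates form a list $(a_{0,i},\dots,a_{m,i})$. For $j\in\{0,\dots,m\}^n$ put $x^j=(a_{j_i,i})_{i<n}\in G$. Let $E_j$ be the event that each coordinate of $x^j$ occurs only once in its list and $P_G$ errs at $x^j$ for the target $s\cap G$.

Permuting the lists separately preserves both their joint distribution and $G$, so all the $E_j$ have the same probability. The indices $j$ for which $E_j$ occurs give distinct points $x^j$, so at most $2z$ of these events occur at once. The learner mislabels $x$ exactly on $E_{(m,\dots,m)}$. Hence the expected fraction of mislabelled points is at most $2z/(m+1)^n\le\epsilon\delta$. By Markov's inequality, $(*)$ fails with probability at most $\delta$. □

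We end with a class that satisfies Definition 1 and has infinite $VC_n$-dimension.

**Example 9** (One slice can name the target). Let $n\ge2$, $X_i=\omega$ and $\mathcal B_i=2^\omega$, a setting explicitly allowed in [8]. There are countably many pairs $(d,s)$ with $d\ge1$ and $s\subset\{0,\dots,d-1\}^n$. Give them distinct integer codes $c(d,s)\ge d$, and let $\mathcal C$ consist of the sets

$$f_{d,s}=s\cup\{x\in X:x_1=c(d,s)\}.$$

Since $f_{d,s}\cap\{0,\dots,d-1\}^n=s$, we have $VC_n(\mathcal C)=\infty$.

On the other hand, if $\bar a$ is nonempty, then $D(\bar a)$ contains a slice $\{x:x_0=b\}$, on which $x_1$ takes every value. Therefore

$$c(d,s)=\max\{x_1:x\in f_{d,s}\cap D(\bar a)\}.$$

Let $H$ read off this code and return $f_{d,s}$, and let it return $\emptyset$ on the empty sample. It makes no error once $m\ge1$, whatever the measure. So $\mathcal C$ is $PAC_n$-learnable in the sense of Definition 1, with $N_{\epsilon,\delta}=1$.

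In this example the code lies outside the shattered box. The uniform measure on the box gives it no weight, but the learner can still read it. This is why the reduction to $X=A$ in [8] needs an assumption such as Definition 2.

## References

[1] G. M. Benedek and A. Itai. "Learnability with respect to fixed distributions." *Theoretical Computer Science* 86 (1991): 377–389.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. "Learnability and the Vapnik-Chervonenkis dimension." *Journal of the ACM* 36 (1989): 929–965.

[3] A. Chernikov, D. Palacin and K. Takeuchi. "On $n$-dependence." *Notre Dame Journal of Formal Logic* 60 (2019): 195–214.

[4] A. Chernikov and H. Towsner. "Higher-arity PAC learning, VC dimension and packing lemma." arXiv:2510.02420.

[5] P. Erdős. "On extremal problems of graphs and generalized graphs." *Israel Journal of Mathematics* 2 (1964): 183–190.

[6] D. Haussler, N. Littlestone and M. K. Warmuth. "Predicting $\{0,1\}$-functions on randomly drawn points." *Information and Computation* 115 (1994): 248–292.

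[7] M. Kobayashi. "A generalization of the PAC learning in product probability spaces." *RIMS Kôkyûroku* 1938 (2015): 33–37.

[8] T. Kuriyama and K. Takeuchi. "On the $PAC_n$ learning." *RIMS Kôkyûroku* 1938 (2015): 54–58.

[9] C. Schaffer. "A conservation law for generalization performance." *Proceedings of the 11th International Conference on Machine Learning* (1994): 259–265.

[10] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms.* Cambridge University Press, 2014.

[11] K. Takeuchi. "On $VC_2$-dimension and learnability." *RIMS Kôkyûroku* 2170 (2020).
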